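\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,noend]{algorithm2e}
\DontPrintSemicolon

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\mR}{\mathcal{R}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mV}{\mathcal{V}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\Bw}{B_{\mathrm{wide}}}
\newcommand{\key}[1]{\langle #1\rangle}
\DeclareMathOperator{\adom}{adom}
\DeclareMathOperator{\can}{can}
\DeclareMathOperator{\Aut}{Aut}

\title{Schema Independent Relational Learning\\ under All Bijective Horn Transformations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
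\maketitle

\begin{abstract}
A relational learning algorithm is schema independent if it learns equivalent definitions from equivalent representations of a database. Picado, Termehchy, Fern and Ataei obtained this property for one algorithm, Castor, and one family of transformations, acyclic composition and decomposition. We show that every relational learning algorithm can be made schema independent under every bijective Horn transformation, for schemas with arbitrary first-order constraints. Our method, Pollux, runs the given algorithm once on a canonical database, computed in time polynomial in the data. If some equivalent schema has a terminating chase, no definition over that schema becomes longer over the canonical database. We obtain the same guarantee for schemas with one key per relation and possibly cyclic inclusion dependencies into key attributes. There the canonical database has no more tuples than the input. In both cases $O((\ell\log\ell+\log(1/\delta))/\varepsilon)$ examples suffice to learn a definition with $\ell$ literals. We also prove that a schema admits such a construction exactly when it has finitely many automorphisms, and that this condition is undecidable. On a schema with four relations, every algorithm with Castor's guarantee needs linearly many examples to learn a definition with one literal.
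\end{abstract}

\section{Introduction}
\label{sec:intro}

Relational learning algorithms such as FOIL~\cite{foil} and Progol~\cite{progol} receive a database and examples of a missing relation, and search for rules that define it. Their search is guided by the shape of the rules, and the shape of a rule depends on how the data is divided into tables. Two users who hold the same information may therefore learn different rules.

Picado, Termehchy, Fern and Ataei~\cite{picado} introduced \emph{schema independence} to exclude this behavior. They define it for all bijective transformations that are given in both directions by Horn definitions. Their main result is that a bottom-up algorithm, Castor, has the property under compositions and decompositions with acyclic joins. They leave the other transformations of their framework unexplored, and they give no bound on the number of examples that Castor needs.

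\begin{example}
\label{ex:intro}
The UW-CSE database used in~\cite{picado} has a relation \textit{taughtBy(crs,prof,term)}. Suppose that it is constrained to equal the join of its three binary projections. A designer may then store these projections instead, and require that each stored pair extend to a triangle. Another designer may add a table that is constrained to equal the view
\[
\mathit{coauthor}(x,y)\leftarrow \mathit{publication}(z,x),\ \mathit{publication}(z,y).
\]
Both changes are bijective Horn transformations. The first uses a cyclic join and the second materializes a self-join, so the result for Castor applies to neither.
\end{example}

Independence alone is easy to achieve. An algorithm may return, for each positive example, a clause whose body is the entire database. The real question is whether one can have independence together with short definitions and small samples. We answer it by changing the input of the learning algorithm and leaving its search untouched. Our contributions are as follows.

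\begin{itemize}
\item We introduce \emph{frames}, which are finite sets of views that are preserved by transformations (Section~\ref{sec:framework}). Given a frame, our algorithm \emph{Pollux} makes any learning algorithm schema independent. If the frame covers a schema, every definition over that schema remains available at no greater length, and the usual Occam bound on the sample size holds (Section~\ref{sec:pollux}).

\item We construct computable frames on the class of all schemas. This gives schema independence under \emph{all} bijective Horn transformations. These frames cover every schema with a terminating chase (Theorem~\ref{thm:all}).

\item We construct a covering frame for schemas with one key per relation and inclusion dependencies into key attributes, where the chase may be infinite. The proof restricts the form of every transformation between such schemas, and shows that their equivalence is decidable (Theorems~\ref{thm:rigid} and~\ref{thm:keys}).

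\item We prove that a covering frame exists if and only if the schema has finitely many automorphisms. This is also the exact condition for schema independent learning with finite hypothesis spaces that exhaust the Horn definitions. It can fail for keys and foreign keys, and then even independence under acyclic composition and decomposition can force linear sample size (Section~\ref{sec:limits}).
\end{itemize}

\section{Background}

\subsection{Related Work}

The closest work is~\cite{picado} and its journal version~\cite{picadoj}. We use their definition of schema independence, and we share their idea that constraints determine which literals should be handled together. We know of no earlier learning algorithm that combines independence under all bijective Horn transformations with a generalization guarantee.

Hull~\cite{hull} showed that equivalent schemas without constraints differ only by renaming and reordering. Albert, Ioannidis and Ramakrishnan~\cite{air} proved the analogous statement for primary keys and conjunctive mappings. It fails in the presence of inclusion dependencies, because tables can then be split. Theorem~\ref{thm:rigid} identifies what is preserved instead. Groz et al.~\cite{groz} compare schemas consisting of one binary relation, with keys and inclusion dependencies, under generic mappings.

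Shortest consistent conjunctive queries generalize from small samples, whereas most specific ones do not~\cite{extremal}. Conjunctive queries are not PAC learnable in polynomial time unless $\mathrm{RP}=\mathrm{NP}$~\cite{nonpac}. We therefore bound the time that Pollux adds to the underlying algorithm.

Obtaining invariance by putting the input into a canonical form is a familiar idea. Kaba et al.~\cite{kaba} and Puny et al.~\cite{puny} use it for a known group acting on the inputs of a neural network, and we borrow the word ``frame'' from the latter. In our setting the transformations are not given and change the signature. Deriving sample lower bounds from invariance is also a known method, used for instance by Ng~\cite{ng}. Section~\ref{sec:keys} relies on the chase~\cite{jk} and on Rosati's finite controllability theorem~\cite{rosati}. It adapts two classical algebraic ideas: Mal'cev's recovery of term translations from free algebras, and the use of projective objects in Morita theory.

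\subsection{Basic Definitions}

We fix a countably infinite, effectively ordered domain of values. A \emph{schema} consists of a finite nonempty set of relation symbols of positive arity and a finite set of constraints. A constraint is a first-order sentence over these symbols, without constants, evaluated over the active domain. Examples are keys, functional dependencies (FDs), join dependencies and inclusion dependencies (INDs)~\cite{ahv}. In an IND $R[X]\subseteq S[Y]$, each of $X$ and $Y$ is a list of distinct attributes.

A \emph{model} of a schema is a set of facts that satisfies the constraints. An \emph{instance} is a finite model. We write $\adom(M)$ for the set of values in $M$, and $R(M)$ for its relation $R$. A \emph{homomorphism} $M\to N$ is a map $\adom(M)\to\adom(N)$ that sends facts to facts.

A \emph{Horn definition} is a finite union of conjunctive queries, called clauses. Head variables occur in the body and may be repeated. We write $h(M)$ for the answers of $h$ on $M$. Horn definitions are closed under intersection and under substitution of definitions for relation symbols. A \emph{projection} selects a list of columns, and may reorder or repeat them.

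\section{Framework}
\label{sec:framework}

\subsection{Transformations}

A \emph{bijective Horn transformation} $\tau:\mR\to\mS$ is a bijection from the instances of $\mR$ to those of $\mS$ such that $\tau$ and $\tau^{-1}$ are given, relation by relation, by Horn definitions without constants. We call it simply a \emph{transformation}, and we call $\mR$ and $\mS$ \emph{equivalent}. Definitions $h$ over $\mR$ and $h'$ over $\mS$ \emph{correspond} under $\tau$ if $h(I)=h'(\tau I)$ for all instances $I$.

\begin{lemma}
\label{lem:hom}
For every transformation $\tau$ we have $\adom(\tau I)=\adom(I)$. A map is a homomorphism $I\to J$ if and only if it is a homomorphism $\tau I\to\tau J$. In particular, $I\subseteq J$ if and only if $\tau I\subseteq\tau J$.
\end{lemma}
\begin{proof}
A Horn definition without constants returns only values of its input, and homomorphisms send its answers to answers. Apply these two facts to $\tau$ and to $\tau^{-1}$. The last statement is the case of the inclusion map.
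\end{proof}

\subsection{Schema Independence}

A \emph{learner} $A$ is a function that maps a schema $\mR$, an instance $I$, labeled examples $E$ and parameters $\theta$ to a definition $A(\mR,I,E,\theta)$ in a hypothesis space $\mL^A_{\mR,\theta}$. Random bits count as parameters. Learned definitions may contain constants.

\begin{definition}[\cite{picado}]
The learner $A$ is \emph{hypothesis invariant} under $\tau:\mR\to\mS$ if, for all $\theta$, each member of $\mL^A_{\mR,\theta}$ corresponds to a member of $\mL^A_{\mS,\theta}$ and conversely. It is \emph{schema independent} under $\tau$ if, in addition, $A(\mR,I,E,\theta)$ and $A(\mS,\tau I,E,\theta)$ correspond for all $I$, $E$ and $\theta$.
\end{definition}

Thus the two learned definitions must agree on all corresponding instances, including those not used in training.

\subsection{Frames}

\begin{definition}
A \emph{frame} $B$ on a class $\mC$ of schemas assigns to each $\mR\in\mC$ a finite set $B(\mR)$ of Horn definitions without constants, such that for every transformation $\tau:\mR\to\mS$ within $\mC$, each member of $B(\mS)$ corresponds to a member of $B(\mR)$. The frame \emph{covers} $\mS$ if each relation of $\mS$ equals, on all instances, a fixed projection of a fixed member of $B(\mS)$.
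\end{definition}

Applying the definition to $\tau^{-1}$ shows that each member of $B(\mR)$ also corresponds to a member of $B(\mS)$.

\section{Pollux}
\label{sec:pollux}

\subsection{Canonical Database Construction}

A frame supplies the same views over all equivalent schemas, but it does not name or order them consistently. A learner may depend on such an order, for example to break ties. Pollux therefore orders the views by their contents. Views with equal contents cannot be distinguished in this way, so Pollux uses their intersection. Algorithm~\ref{alg:pollux} gives the details. Relations of different arities count as different even if they are empty.

\begin{algorithm}[ht]
\SetKwInOut{Input}{Input}
\SetKwInOut{Output}{Output}
\Input{Schema $\mR$, instance $I$, examples $E$, parameters $\theta$.}
\Output{A Horn definition over $\mR$.}
Compute the set of relations $\{b(I): b\in B(\mR)\}$\;
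Sort it by decreasing arity, and then lexicographically by sorted lists of tuples\;
Scan the list, dropping each relation that is a projection of an earlier retained one\;
Let $\can(I)$ consist of the retained relations, named $V_1,\dots,V_t$ in order\;
Let $\mV$ be the schema with these symbols and no constraints\;
$g\leftarrow A(\mV,\can(I),E,\theta)$, or the empty definition if $t=0$\;
Replace each $V_i$ in $g$ by the intersection of all $b\in B(\mR)$ with $b(I)=V_i(\can(I))$\;
Return the resulting definition\;
\caption{$\mathrm{Pollux}[A,B]$, for a learner $A$ and a frame $B$.}
\label{alg:pollux}
\end{algorithm}

We call $\can(I)$ the \emph{canonical database}. On $I$, the returned definition has exactly the answers $g(\can(I))$.

The hypothesis space of Pollux is as follows. Choose nonempty sets $D_1,\dots,D_t\subseteq B(\mR)$, each of a single arity, such that members of different sets are inequivalent. Take a member of $\mL^A_{\mV,\theta}$, where $\mV$ has the matching arities, and replace each $V_i$ by $\bigcap D_i$. The space consists of all definitions obtained in this way and the empty definition.

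\begin{lemma}
\label{lem:independent}
Let $B$ be a frame on $\mC$ and let $A$ be any learner. For every transformation $\tau:\mR\to\mS$ within $\mC$ we have $\can(I)=\can(\tau I)$, and $\mathrm{Pollux}[A,B]$ is schema independent under $\tau$.
\end{lemma}
\begin{proof}
Correspondence under $\tau$ is a bijection between the equivalence classes of $B(\mR)$ and those of $B(\mS)$. It commutes with intersection and substitution, which gives hypothesis invariance. It also gives
\[
\{b(I):b\in B(\mR)\}=\{b'(\tau I):b'\in B(\mS)\}.
\]
The canonical database depends only on this set. Hence $A$ receives identical inputs in the two runs and returns the same $g$. If $b$ and $b'$ correspond, then $b$ enters the intersection for $V_i$ in the first run exactly when $b'$ enters it in the second. So the two intersections correspond, and therefore the outputs do.
\end{proof}

\subsection{Generalization}

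The schema in which the data arrives need not be covered. It is enough that some equivalent schema is covered, and Algorithm~\ref{alg:pollux} does not need to know which one.

\begin{lemma}
\label{lem:length}
Let $\tau:\mR\to\mS$ be a transformation within $\mC$, and let $B$ cover $\mS$. For every instance $I$ of $\mR$ and Horn definition $h$ over $\mS$ there is a Horn definition $g$ with $g(\can(I))=h(\tau I)$. Each clause of $h$ contributes at most one clause to $g$, with no more literals and no new constants.
\end{lemma}
\begin{proof}
Each relation $S(\tau I)$ is a projection of some $b(\tau I)$ with $b\in B(\mS)$. The latter is a projection of some relation $V_i$ of $\can(\tau I)=\can(I)$. Replace each $S$-literal of $h$ by one $V_i$-literal, with fresh variables in the unused columns. If the projection repeats a column, unify the arguments concerned. Drop the clause if this would equate distinct constants.
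\end{proof}

For the next statement, fix $I$ and a distribution on $r$-tuples. Examples are drawn independently and labeled by the target. The \emph{error} of a definition is the probability that its answers on $I$ misclassify a fresh tuple. Let $A_{\min}$ return a consistent definition without constants that has the fewest body literals, and the empty definition if there is none.

\begin{corollary}
\label{cor:pac}
In the setting of Lemma~\ref{lem:length}, let the target be $h(\tau I)$, where $h$ has $\ell\ge1$ body literals and no constants. Let $B(\mR)$ have $p$ members, of arity at most $w$. With probability at least $1-\delta$, $\mathrm{Pollux}[A_{\min},B]$ has error at most $\varepsilon$ once the number of examples is
\[
m\ \ge\ \frac1\varepsilon\Big(\ell\ln(2p+1)+\ell(w+r)\ln(\ell w)+\ln\frac1\delta\Big).
\]
\end{corollary}
\begin{proof}
We use the Occam argument of~\cite{occam}. The database $\can(I)$ does not depend on the sample. By Lemma~\ref{lem:length}, $A_{\min}$ returns a consistent definition with at most $\ell$ body literals, and hence at most $\ell w$ variables. Describe it by $\ell$ slots. A slot is blank, or holds a relation symbol and a bit that marks the start of a clause. It also holds $w$ argument variables and $r$ head variables. So there are at most $H=(2p+1)^\ell(\ell w)^{\ell(w+r)}$ such definitions. The probability that one with error above $\varepsilon$ is consistent is at most $He^{-\varepsilon m}\le\delta$.
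\end{proof}

\section{Arbitrary Schemas}
\label{sec:all}

Our first frame is built from small instances. Let $K$ be an instance of $\mR$ whose values are exactly $1,\dots,j$. Let $q_K(x_1,\dots,x_j)$ be the clause whose body is $K$, with each value $i$ replaced by $x_i$. As observed by Chandra and Merlin~\cite{cm},
\begin{equation}
\label{eq:pattern}
q_K(I)=\{(\eta(1),\dots,\eta(j)) : \eta \text{ is a homomorphism } K\to I\}.
\end{equation}
Let $B_k(\mR)$ consist of all such clauses with $1\le j\le k$. It is essential that each $K$ satisfies the constraints. Like Castor's limit on the number of variables, $k$ is a parameter with the same value over all schemas.

\begin{definition}
A schema is \emph{$k$-bounded} if, for each relation $R$, there are an instance $K$ with at most $k$ values and a fact $R(\bar u)\in K$ with the following property. For every instance $I$ and fact $R(\bar a)\in I$, some homomorphism $K\to I$ sends $\bar u$ to $\bar a$.
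\end{definition}

Suppose that the constraints are tuple-generating and equality-generating dependencies, and that for each $R$ the chase of one $R$-fact with distinct nulls terminates. The results of these chases can serve as the instances $K$, so the schema is $k$-bounded for some $k$. This includes all weakly acyclic sets of dependencies~\cite{fkmp}, and in particular FDs and arbitrary join dependencies together with acyclic INDs.

\begin{theorem}
\label{thm:all}
For every learner $A$ and every $k$, $\mathrm{Pollux}[A,B_k]$ is schema independent under all bijective Horn transformations between all schemas. The set $B_k(\mR)$ is computable from $\mR$ and $k$, and for fixed $\mR$ and $k$ the canonical database is computed in polynomial time. The frame $B_k$ covers every $k$-bounded schema. Hence Lemma~\ref{lem:length} and Corollary~\ref{cor:pac} apply to targets over any $k$-bounded schema equivalent to the input schema.
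\end{theorem}
\begin{proof}
Let $\tau:\mR\to\mS$ be a transformation. By Lemma~\ref{lem:hom}, $K\mapsto\tau K$ is a bijection between the instances of the two schemas with values exactly $1,\dots,j$. The same lemma and~\eqref{eq:pattern} give $q_K(I)=q_{\tau K}(\tau I)$. So $B_k$ is a frame on the class of all schemas, and Lemma~\ref{lem:independent} applies.

To compute $B_k(\mR)$, enumerate the sets of facts over $1,\dots,k$ and test the constraints. Each $q_K(I)$ is found by trying at most $|\adom(I)|^k$ assignments.

Finally, let $K$ and $R(\bar u)$ witness $k$-boundedness, with the values of $K$ renamed to $1,\dots,j$. By~\eqref{eq:pattern}, the projection of $q_K(I)$ onto the columns $\bar u$ is contained in $R(I)$. By the choice of $K$, it contains $R(I)$.
\end{proof}

\begin{example}
The schema consisting of \textit{taughtBy} and \textit{publication}, with the join dependency of Example~\ref{ex:intro}, is $3$-bounded. Take $k=3$ and let $A$ be FOIL. Pollux learns corresponding definitions before and after either change in that example. Every clause over the initial schema is available at the same clause length in all these runs.
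\end{example}

On schemas that are not bounded, a larger $k$ still recovers the data. Suppose that every fact of $I$ lies in an instance $K\subseteq I$ with at most $k$ values, as is always true for $k\ge|\adom(I)|$. Then $R(I)$ is the union of the projections of $q_K(I)$ onto $\bar u$, over all $q_K\in B_k(\mR)$ and $R(\bar u)\in K$. However, this $k$ may grow with the database. The next section removes that dependence for a common class of schemas.

\section{Key-directed Schemas}
\label{sec:keys}

\begin{definition}
A schema is \emph{key-directed} if its constraints consist of one nonempty key for each relation, and of INDs $R[X]\subseteq S[Y]$ in which every attribute of $Y$ belongs to the key of $S$.
\end{definition}

A key may consist of all attributes, and the INDs may be cyclic. The class therefore includes all schemas with INDs only, and all schemas with primary keys and foreign keys that reference them. It also includes the Original and 4NF UW-CSE schemas of~\cite{picado}. We list key attributes first. Since constraints are invariant under renaming of values, we may use terms as values.

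\subsection{Wide Tables}

Let $\mR$ be key-directed. For each relation $R$ with a key of length $r$, and each non-key position $j$, introduce an $r$-ary function symbol $f_{R,j}$. Consider the terms built from these symbols and variables $x_1,x_2,\dots$. If $R$ has arity $a$, write
\[
R\key{\bar t}=R\big(\bar t,\ f_{R,r+1}(\bar t),\dots,f_{R,a}(\bar t)\big),
\]
and let $U_\mR$ be the set of all these facts.

A nonempty model $M$ is \emph{total} if, in every relation, every tuple over $\adom(M)$ of the appropriate length occurs as a key. Every nonempty model extends to a total model with the same values. Indeed, add a fact with arbitrary non-key values for each missing key; the INDs then hold because their right sides lie within keys. So the total models are exactly the maximal models with a given nonempty set of values.

A total model interprets each $f_{R,j}$ as an operation. Homomorphisms between total models are the maps that commute with these operations. The model $U_\mR$ is total, and each assignment of the variables into a total model $M$ extends to a unique homomorphism $U_\mR\to M$, namely evaluation of terms. In particular, substitutions are endomorphisms of $U_\mR$.

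For each relation $R$ we construct a model $F_R\subseteq U_\mR$ by the chase. Start with the \emph{root} $R\key{\bar x}$, where $\bar x$ lists distinct \emph{root variables}. For each $R'$-fact obtained and each IND $R'[X]\subseteq S[Y]$, add a fact $S\key{\bar t}$. Here $\bar t$ has the $X$-values of the given fact in positions $Y$, and new variables elsewhere. The result may be infinite.

\begin{lemma}
\label{lem:chase}
\textup{(a)} If $f_{S,j}(\bar t)$ is a value of $F_R$, then $S\key{\bar t}\in F_R$.
\textup{(b)} For every model $M$ and every $R$-fact of $M$, some homomorphism $F_R\to M$ sends the root to that fact.
\end{lemma}
\begin{proof}
The key entries of a new fact are earlier values or variables. So a term $f_{S,j}(\bar t)$ first appears as a non-key entry of $S\key{\bar t}$, which proves (a).

For (b), extend $M$ to a total model $M^+$ and evaluate terms there. Assign the key of the given fact to the root variables. Suppose that a fact evaluates into $M$ and generates $S\key{\bar t}$. The IND has a witness in $M$. Assign the remaining key entries of this witness to the new variables. Then $S\key{\bar t}$ evaluates to the unique fact of $M^+$ with that key, which is the witness. By induction, all of $F_R$ evaluates into $M$.
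\end{proof}

Let $W_R$ be the finite set of facts of $F_R$ whose keys consist of root variables. A root variable enters a fact only by being copied along an IND. Hence $S\key{\bar y}\in W_R$ exactly when the IND from the attributes of $R$ that hold $\bar y$ to the key of $S$ is derivable by reflexivity, projection, permutation and transitivity. There are finitely many INDs over a schema, so $W_R$ is computable.

For a nonempty list $\bar u$ of distinct values of $W_R$, let $b_{R,\bar u}$ be the clause with head $\bar u$ and body $W_R$, where each value is read as a variable. If $\bar u$ lists all values, we call this clause a \emph{wide table} of $R$. Let $\Bw(\mR)$ be the set of all clauses $b_{R,\bar u}$. By the keys, a homomorphism $W_R\to I$ is determined by the image of the root. With Lemma~\ref{lem:chase}(b), this shows that a wide table of $R$ has exactly $|R(I)|$ tuples, and that
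\begin{equation}
\label{eq:wide}
b_{R,\bar u}(I)=\{\eta(\bar u):\eta\text{ is a homomorphism }F_R\to I\}.
\end{equation}

\begin{example}
Let \textit{student(stud)}, \textit{inPhase(stud,phase)} and \textit{yearsInProgram(stud,years)} have key \textit{stud} and equal \textit{stud} columns. The wide table of each is the join of all three. Now let \textit{employee(id,boss)} have key \textit{id} and a foreign key from \textit{boss} to \textit{id}. Here $F_{\mathit{employee}}$ is an infinite chain, but the wide table is just \textit{employee}.
\end{example}

\subsection{Extending Transformations to Infinite Models}

Fix a transformation $\tau:\mR\to\mS$ between key-directed schemas, and Horn definitions of $\tau$ and $\tau^{-1}$. We want to apply them to the models above, although they are assumed correct only on finite instances.

We use the following theorem of Rosati~\cite{rosati}, in the form stated in~\cite[Proposition~1.1]{bgo}. \emph{For every finite set $D$ of facts, finite set $\Sigma$ of INDs and integer $s$, there is a finite $C\supseteq D$ satisfying $\Sigma$ such that every Boolean conjunctive query with at most $s$ atoms that holds in $C$ holds in all finite or infinite supersets of $D$ satisfying $\Sigma$.} Queries may mention values of $D$, since these can be marked by fresh unary relations. Rosati also treats keys with foreign keys. We include the short reduction needed for our class.

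\begin{lemma}
\label{lem:finite}
Let $q_1,q_2$ be Horn definitions without constants over a key-directed schema. If $q_1(I)\subseteq q_2(I)$ for all instances $I$, then $q_1(M)\subseteq q_2(M)$ for all models $M$.
\end{lemma}
\begin{proof}
Suppose that $\bar a\in q_1(M)\setminus q_2(M)$. Choose a finite $D\subseteq M$ with $\bar a\in q_1(D)$. Rosati's theorem gives a finite $C\supseteq D$ that satisfies the INDs and has $\bar a\notin q_2(C)$. Keep one fact of $C$ for each relation and key value, choosing the fact of $D$ if there is one. The result $I$ contains $D$, because $D$ satisfies the keys. No key value has been lost, so $I$ still satisfies the INDs. Thus $I$ is an instance, and $\bar a\in q_1(I)\setminus q_2(I)$ by monotonicity.
\end{proof}

\begin{lemma}
\label{lem:extend}
The definitions of $\tau$ and $\tau^{-1}$ give mutually inverse bijections between all models of $\mR$ and $\mS$, and Lemma~\ref{lem:hom} holds for models. Moreover:
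\begin{enumerate}
\item[\textup{(a)}] $\tau(\bigcup_i M_i)=\bigcup_i\tau M_i$ whenever the models $M_i$ lie in a common model;
\item[\textup{(b)}] $\tau(\eta(M))=\eta(\tau M)$ for every homomorphism $\eta:M\to M'$ between models.
\end{enumerate}
\end{lemma}
\begin{proof}
The equality $\tau^{-1}\tau M=M$, and the statement that $\tau M$ satisfies an IND, are expressed by containments between Horn definitions over $\mR$. So is the statement that $\tau M$ satisfies the key of $S$. For each non-key column $j$, it requires that
\[
q_1(z_j,z'_j)\leftarrow S(\bar x,\bar z),S(\bar x,\bar z')
\quad\text{be contained in}\quad
q_2(z_j,z_j)\leftarrow S(\bar x,\bar z),
\]
with $S$ replaced by its definition. These containments hold on instances, and hence on models by Lemma~\ref{lem:finite}. The same applies to $\tau^{-1}$. The proof of Lemma~\ref{lem:hom} now works unchanged.

The union in (a) and the image in (b) satisfy the INDs. They satisfy the keys because they lie in a model. Therefore the union is the least model containing every $M_i$, and the image is the least model into which $\eta$ is a homomorphism from $M$. The same descriptions hold over $\mS$, and $\tau$ preserves them by Lemma~\ref{lem:hom}.
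\end{proof}

\subsection{Invariance of Wide Tables}

We first show that $\tau$ can only rename the function symbols and permute their arguments.

\begin{lemma}
\label{lem:terms}
There is an isomorphism $\Phi:U_\mS\to\tau U_\mR$ that fixes the variables and has the following property. For each $r$-ary function symbol $g$ of $\mS$, there are an $r$-ary function symbol $f$ of $\mR$ and a permutation $\rho$ such that
\[
\Phi(g(t_1,\dots,t_r))=f(\Phi t_{\rho(1)},\dots,\Phi t_{\rho(r)})
\quad\text{for all terms } t_1,\dots,t_r.
\]
\end{lemma}
\begin{proof}
Both $\tau$ and $\tau^{-1}$ preserve inclusion and sets of values, so they preserve totality. Let $\Phi:U_\mS\to\tau U_\mR$ and $\Psi:U_\mR\to\tau^{-1}U_\mS$ be the homomorphisms that fix the variables. By Lemma~\ref{lem:extend}, $\Psi\Phi$ and $\Phi\Psi$ are endomorphisms of $U_\mS$ and $U_\mR$. They fix the variables, so they are identities. Thus $\Phi$ is an isomorphism with inverse $\Psi$.

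Put $\hat g=\Phi(g(x_1,\dots,x_r))$. A substitution $\sigma$ of $\mR$-terms is an endomorphism of $U_\mR$, hence of $\tau U_\mR$. It therefore commutes with the operation that interprets $g$ there. Consequently
\[
\Phi(g(t_1,\dots,t_r))=\sigma(\hat g)
\quad\text{whenever }\sigma(x_i)=\Phi t_i\text{ for }i=1,\dots,r.
\]
Taking $t_i=x_i$ shows that $\hat g$ has no variables other than $x_1,\dots,x_r$. So $\Phi$ acts by replacing each symbol $g$ by the term $\hat g$. Likewise, $\Psi$ replaces each symbol $f$ of $\mR$ by a term $\hat f$.

Neither replacement introduces variables. Since $\Psi(\hat g)=g(x_1,\dots,x_r)$, the term $\hat g$ is not a variable and contains each of $x_1,\dots,x_r$. By symmetry, each $\hat f$ is not a variable and contains all its arguments. Let $|t|$ count the occurrences of symbols and variables in $t$. Induction on $t$ now gives $|\Psi t|\ge|t|$. Hence $|\hat g|\le|g(x_1,\dots,x_r)|=r+1$. So $\hat g$ consists of one function symbol applied to a permutation of $x_1,\dots,x_r$.
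\end{proof}

\begin{theorem}
\label{thm:rigid}
For every transformation $\tau:\mR\to\mS$ between key-directed schemas, each member of $\Bw(\mS)$ corresponds to a member of $\Bw(\mR)$. In particular, each relation of $\mS$ is a projection of a wide table of $\mR$ onto distinct columns.
\end{theorem}
\begin{proof}
Identify $U_\mS$ with $\tau U_\mR$ through $\Phi$. Fix a relation $S$ of $\mS$, let $S\key{\bar x}$ be the root of $F_S$, and put $N=\tau^{-1}F_S\subseteq U_\mR$.

\emph{Finding a relation of $\mR$.}
Choose a variable $z$ outside $\bar x$. For each fact $\varphi=R_\varphi\key{\bar t}$ of $N$, let $\sigma_\varphi$ be the substitution that sends the root variables of $F_{R_\varphi}$ to $\bar t$ and all other variables to $z$. Then $\varphi\in\sigma_\varphi(F_{R_\varphi})$, so
\[
N\subseteq\bigcup_{\varphi\in N}\sigma_\varphi(F_{R_\varphi})\subseteq U_\mR.
\]
Lemma~\ref{lem:extend} gives $F_S\subseteq\bigcup_\varphi\sigma_\varphi(\tau F_{R_\varphi})$. Hence there are $\varphi\in N$, with $R=R_\varphi$, and a fact $S\key{\bar v}\in\tau F_R$ such that $\sigma_\varphi(\bar v)=\bar x$. A substitution cannot send a compound term to a variable, so each $v_i$ is a variable. It is a root variable of $F_R$, because all other variables go to $z$.

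Lemma~\ref{lem:chase}(b) gives homomorphisms
\[
\iota:F_S\to\tau F_R,\qquad \pi:F_R\to N,
\]
that send the roots to $S\key{\bar v}$ and $\varphi$, respectively. Thus $\iota(\bar x)=\bar v$. The maps $\pi$ and $\sigma_\varphi$ agree on root variables, so $\pi(\bar v)=\bar x$.

\emph{Matching the columns.}
We claim that every value $u$ of $W_S$ satisfies
\begin{equation}
\label{eq:retract}
\iota(u)\in\adom(W_R)\quad\text{and}\quad\pi\iota(u)=u.
\end{equation}
This has just been shown for root variables. Otherwise $u=g(\bar y)$ is a non-key entry of a fact $S'\key{\bar y}\in W_S$, with $\bar y$ among $\bar x$. The image of this fact under $\iota$ lies in $U_\mS$ and has key $\iota\bar y$. So $\iota(u)=g(\iota\bar y)$. By Lemma~\ref{lem:terms}, these values are the $\mR$-terms
\[
u=f_{R',j}(\bar y'),\qquad \iota(u)=f_{R',j}(\iota\bar y')
\]
for some $R'$, $j$ and reordering $\bar y'$ of $\bar y$. Now $\iota(u)\in\adom(\tau F_R)=\adom(F_R)$, so $R'\key{\iota\bar y'}\in F_R$ by Lemma~\ref{lem:chase}(a). The key of this fact consists of root variables, so it lies in $W_R$. Its image under $\pi$ lies in $U_\mR$ and has key $\bar y'$. Hence $\pi\iota(u)=f_{R',j}(\bar y')=u$, which proves~\eqref{eq:retract}.

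\emph{Comparing the answers.}
Let $\bar u$ be a list of distinct values of $W_S$. By~\eqref{eq:retract}, $\iota\bar u$ is a list of distinct values of $W_R$. For every instance $I$ of $\mR$, equation~\eqref{eq:wide} and Lemma~\ref{lem:extend} give
\[
b_{S,\bar u}(\tau I)=\{\eta(\bar u)\mid\eta:N\to I\},\qquad
b_{R,\iota\bar u}(I)=\{\eta'(\iota\bar u)\mid\eta':F_R\to I\},
\]
where $\eta$ and $\eta'$ range over homomorphisms. Given $\eta$, the homomorphism $\eta'=\eta\pi$ yields the same tuple by~\eqref{eq:retract}. Conversely, $\iota$ is also a homomorphism $N\to F_R$, so given $\eta'$ we may take $\eta=\eta'\iota$. The two sets are equal.

For the last statement, let $\bar u$ be the entries of the root of $F_S$. Then $b_{S,\bar u}$ defines $S$.
\end{proof}

\subsection{Learning over Wide Tables}

We extend $\Bw$ to each schema $\mS$ that is equivalent to a key-directed one. Choose a transformation $\sigma:\mS\to\mR$ with $\mR$ key-directed, taking the identity if $\mS$ is key-directed. Put $\Bw(\mS)=\{b\circ\sigma:b\in\Bw(\mR)\}$.

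\begin{theorem}
\label{thm:keys}
For every learner $A$, $\mathrm{Pollux}[A,\Bw]$ is schema independent under all bijective Horn transformations between schemas equivalent to key-directed ones, whichever transformations $\sigma$ are chosen. The frame covers every key-directed schema, so Lemma~\ref{lem:length} and Corollary~\ref{cor:pac} apply. For an instance $I$ with $n$ tuples over a fixed key-directed schema, $\can(I)$ is computed in time $O(n\log n)$ and has no more relations and no more tuples than $I$.
\end{theorem}
\begin{proof}
Let $\tau:\mS\to\mS'$ be a transformation, and let $\sigma,\sigma'$ be the chosen transformations. Theorem~\ref{thm:rigid}, applied to $\sigma'\tau\sigma^{-1}$, shows that $\Bw$ is a frame. Lemma~\ref{lem:independent} gives schema independence. Each relation of a key-directed schema is a projection of its own wide table, which gives coverage.

For a fixed key-directed schema, the construction needs a constant number of joins on keys, projections and sorts, each with at most $n$ output tuples. Consider a projection of a wide table onto fewer columns. It comes after that table in Algorithm~\ref{alg:pollux}. The table is retained or is a projection of an earlier retained relation, so the shorter projection is dropped. Among the column permutations of one wide table, at most one is retained. Hence each relation $R$ contributes at most one relation, with $|R(I)|$ tuples.
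\end{proof}

When the input schema is not key-directed, Pollux needs some $\sigma$, such as a normalization supplied by the designer. If there is one whose correctness follows from the constraints on infinite models as well, then a suitable $\sigma$ can be found by enumerating candidates and first-order proofs.

\begin{corollary}
Equivalence of key-directed schemas is decidable.
\end{corollary}
\begin{proof}
Theorem~\ref{thm:rigid} leaves finitely many candidates for the definitions of $\tau$ and $\tau^{-1}$, and they can be listed. As in Lemma~\ref{lem:extend}, correctness of a candidate is a finite conjunction of containments. By Lemma~\ref{lem:finite}, each containment has either a finite counterexample or a first-order proof. Search for both in parallel.
\end{proof}

\section{Limits of Schema Independence}
\label{sec:limits}

The independence in Theorem~\ref{thm:all} needs no assumption on the schema, but our coverage results do. We now show that some assumption is necessary.

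\subsection{Finite Hypothesis Spaces}

An \emph{automorphism} of $\mR$ is a transformation $\mR\to\mR$, regarded as a map on instances. The automorphisms form a group $\Aut(\mR)$. Call a learner \emph{exhaustive} over $\mR$ if, up to equivalence, its hypothesis spaces are finite for each $\theta$ and target arity, and together contain all Horn definitions without constants. Bounding the number of literals by $\theta$ gives such spaces.

\begin{theorem}
\label{thm:char}
For every schema $\mR$ the following are equivalent.
\begin{enumerate}
\item[\textup{(1)}] $\Aut(\mR)$ is finite.
\item[\textup{(2)}] Some frame on the schemas equivalent to $\mR$ covers $\mR$.
\item[\textup{(3)}] Some learner that is exhaustive over $\mR$ is schema independent under all transformations between these schemas.
\end{enumerate}
\end{theorem}
\begin{proof}
Assume (1). An equivalent schema $\mS$ has exactly $|\Aut(\mR)|$ transformations $\sigma:\mS\to\mR$. For each of them and each relation $R$ of $\mR$, put one definition of $J\mapsto R(\sigma J)$ into $B(\mS)$. Under $\tau:\mS'\to\mS$, this definition corresponds to the one for $\sigma\tau$ and $R$. So $B$ is a frame. Taking $\sigma$ to be the identity shows that it covers $\mR$.

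Assume (2). Let $A$ choose a best-fitting definition among those with at most $\theta$ body literals and no constants. By Lemma~\ref{lem:independent}, $\mathrm{Pollux}[A,B]$ is schema independent. Its hypothesis spaces are finite for each target arity. Every relation of $\mR$ is a fixed projection of a member of $B(\mR)$, so these spaces together contain every definition without constants. This gives (3).

Assume (3). For each relation $R$, choose $\theta$ such that $T(\bar x)\leftarrow R(\bar x)$ belongs to the hypothesis space, up to equivalence. By hypothesis invariance, the same finite space contains a definition of $I\mapsto R(\alpha I)$ for every $\alpha\in\Aut(\mR)$. These maps, as $R$ varies, determine $\alpha$. So there are finitely many $\alpha$.
\end{proof}

This theorem asserts existence only. Sections~\ref{sec:all} and~\ref{sec:keys} give effective constructions, and they show that bounded schemas and key-directed schemas have finitely many automorphisms.

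\subsection{Sample Complexity}

Let $\mP$ have the relations $Q_0(X,Y)$, $Q_1(X,Y)$, $Q_2(X,Y)$ and $P(X,Z)$. Each of $X$ and $Y$ is a key of each $Q_i$, and $X$ is a key of $P$. The INDs are the equalities
\[
Q_0[X]=Q_1[X]=Q_2[X]=P[X],\qquad Q_0[Y]=Q_1[Y]=Q_2[Y].
\]
An instance consists of three bijections between the same two sets and a labeling of the first set. The learner $A_{\min}$, run directly on $\mP$, learns the target
\[
T(x,z)\leftarrow P(x,z)
\]
from a number of examples that does not depend on the database. A schema independent learner cannot do so.

\begin{theorem}
\label{thm:lower}
Let $A$ be schema independent under acyclic compositions and decompositions. For all $n\ge1$ and $m\le n/2$, and any fixed or randomly drawn parameters, there are an instance of $\mP$ with $8n$ tuples and a distribution on which $A$, given $m$ examples of $T$, has expected error at least $1/4$. Moreover, $\Aut(\mP)$ is infinite.
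\end{theorem}
\begin{proof}
For $i\in\{1,2\}$ perform four steps. Compose $Q_0(X,Y)$ with $P(X,Z)$. Decompose the result into $Q_0(X,Y)$ and $P'(Y,Z)$. Compose $Q_i(X,Y)$ with $P'(Y,Z)$. Decompose the result into $Q_i(X,Y)$ and $P(X,Z)$. Carry the keys and INDs along at each step.

Every step involves the natural join of two relations that share one attribute, which is a key of both and has an IND with equality. So every step is an acyclic, lossless, dependency-preserving composition or decomposition as in~\cite{picado}. The final schema is $\mP$ again. The resulting automorphism $\alpha_i$ leaves $Q_0,Q_1,Q_2$ unchanged and moves the label of $a$ to $\gamma_i(a)$, where $\gamma_i=Q_i^{-1}\circ Q_0$.

Take the $X$-values $1,\dots,2n$. Choose the bijections so that $\gamma_1=(1\;2\;\cdots\;2n)$ and $\gamma_2=(1\;2)$. Products of these permutations give the whole symmetric group. For an $n$-element set $D$ of $X$-values, let $I_D$ label the members of $D$ with \textit{yes} and the others with \textit{no}. Products of $\alpha_1$ and $\alpha_2$ carry any $I_D$ to any other. Since $n$ is arbitrary, $\Aut(\mP)$ is infinite. By schema independence, for fixed $E$ and $\theta$ the predicted set
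\[
A(\mP,I_D,E,\theta)(I_D)
\]
does not depend on $D$.

Draw examples uniformly from the pairs $(a,\mathit{yes})$ with $a\le n$. Choose $D$ by including exactly one of $a$ and $n+a$, independently and with equal probability, for each $a\le n$. Given $E$ and $\theta$, the label of each unseen pair is a fair coin, while its prediction is fixed. At least $n-m$ pairs are unseen. The expected error, averaged over $D$, is therefore at least $(n-m)/(2n)\ge1/4$. Some $D$ attains this bound.
\end{proof}

Neither requirement in the definition of key-directed schemas can be dropped. Every IND of $\mP$ references a key, but some relations have two keys. Alternatively, declare only the key $X$ for $Q_0$, $Q_2$ and $P$, and only the key $Y$ for $Q_1$. Then some INDs reference non-key attributes. The instances are unchanged, because $Q_0$ and $Q_1$ are surjections in opposite directions between two finite sets.

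\subsection{Undecidability}

\begin{theorem}
It is undecidable whether a schema with keys and INDs satisfies the conditions of Theorem~\ref{thm:char}.
\end{theorem}
\begin{proof}
Bridson and Wilton~\cite[Theorem~A]{bw} proved that it is undecidable whether a finitely presented group $\Gamma$ has a proper subgroup of finite index, or equivalently a nontrivial finite quotient. Present the free product $\Delta=\Gamma*\Gamma$ so that all relators are positive words of length at least two. To do this, add a generator $\bar s$ and a relator $s\bar s$ for each generator $s$, replace $s^{-1}$ by $\bar s$, and pad short relators with $s\bar s$.

The schema has a relation $P(X,Z)$ with key $X$. For each generator $s$ it has a binary relation $Q_s$, each of whose columns is a key and equals $P[X]$. For each relator $s_1\cdots s_r$ it has an $r$-ary relation $L$ with the INDs
\[
P[X]\subseteq L[1],\qquad L[i,i+1]\subseteq Q_{s_i}[1,2]\quad(1\le i\le r),
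\]
where position $r+1$ means position $1$. An instance is exactly a labeled finite set with an action of $\Delta$. The relations $L$ are determined by the action.

If $\Gamma$ has no nontrivial finite quotient, all these actions are trivial. The instance with one point and a label different from that point then shows that the schema is $2$-bounded. By Theorem~\ref{thm:all}, condition (2) holds.

Otherwise $\Gamma$ has a nontrivial finite quotient $G$. Then $\Delta$ maps onto $G*G$, which is infinite and, as a free product of finite groups, residually finite. So $\Delta$ has arbitrarily large finite quotients. Moving all labels along $Q_s$ is an automorphism of the schema. Apply products of these automorphisms to the regular action of a finite quotient, labeled injectively. This yields as many distinct instances as the quotient has elements. Hence condition (1) fails.
\end{proof}

\section{Conclusion and Future Work}

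Any relational learner can be made schema independent under all bijective Horn transformations by running it on a canonical database. For data that has a bounded or key-directed representation, a suitable frame preserves the length of definitions and the resulting sample bound. In general, a covering frame exists exactly when the schema has finitely many automorphisms.

Our time and sample bounds treat the schema and the frame as fixed. The frames can be very large as functions of the schema, and we have not evaluated Pollux experimentally. Finding smaller frames is the main step toward a practical system. We have also not treated transformations that use constants or create labeled nulls. Finally, it remains open whether every schema with FDs and INDs that has infinitely many automorphisms forces the sample size to grow with the database, as $\mP$ does.

\end{document}
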